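# A non-Gaussian regime for critical nonlinear autoregressive processes driven by fractional noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearly unstable linear AR($\infty$) processes have Gaussian scaling limits. We show that this can fail when the feedback saturates. We take completely monotone coefficients with tail exponent $\alpha<1/3$, a fixed feedback function such as $\tanh$, and a small Gaussian ARFIMA noise with memory parameter $d>0$. When $\eta=3\alpha+2d-1$ is close to zero, we construct a critical gain and find a transition at $\eta=0$. For $\eta\le 0$, the cumulated process converges to a fractional Brownian motion, with logarithmic corrections at $\eta=0$. For small $\eta>0$, it is tight and all its limit points are non-Gaussian. The squared process then has an anomalous memory exponent, which we compute to first order in $\eta$. We do not prove that the non-Gaussian limit is unique.

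## 1 Introduction

An autoregression $y_k=\varepsilon_k+a\sum_{i\ge1}\phi_iy_{k-i}$, with non-negative coefficients of sum one, is stable when $a<1$. Its behavior as $a\uparrow1$ is a classical subject for finite order models [15], including those with long memory innovations [4]. Jaisson and Rosenbaum [10] treated the infinite order case with iid innovations. When $\sum_{i>k}\phi_i$ decays like $k^{-\alpha}$, they obtained Gaussian limits of fractional type, which they related to volatility modeling.

Near the instability the linear restoring force almost vanishes, so a small departure from linearity may decide the long term behavior. It is therefore natural to ask whether the limits remain Gaussian for the saturated model
$$y_k=\xi_k+a\sum_{i\ge1}\phi_if(y_{k-i}).\tag{1.1}$$
The theory of nonlinear chains with infinite memory [6] relies on contraction, and the gain of interest here is larger than one. The projective equations of [9] give nonlinear long memory, with fractional Brownian limits. The non-central limit theorems of [5, 17] concern given functions of Gaussian sequences and involve no feedback.

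We drive (1.1) by a small Gaussian ARFIMA$(0,d,0)$ noise, and assume that $\eta=3\alpha+2d-1$ is close to zero. We construct a gain $a_c>1$ at which the partial sums have the same order of magnitude as in the linear model at its instability. For $\eta\le0$ they also have the same limit. For $\eta>0$ they do not, however small the noise: every limit point has a negative excess kurtosis of order $\eta$, and the memory exponent of $y^2$ differs from its Gaussian value. To first order in $\eta$, neither effect depends on $f$ or on the noise level.

This is the scenario of Wilson and Fisher [18], studied in physics for dynamics with correlated noise in [2]. Rigorous results exist for Gibbs measures, in hierarchical models [1], at the critical dimension [8], and for long range interactions [3, 16]. They start from an explicit law. The stationary law of (1.1) is not explicit, and we know of no earlier proof of such a non-Gaussian regime for an autoregression.

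We renormalize the equation along its own filtration. At each scale, the nonlinear drift is approximated by a cubic polynomial of the linear process, and large values are controlled by monotonicity. The tuning of $a$ by nested intervals comes from [1]. Renormalization of an equation rather than a measure appears in [12], and the use of nonlinear damping for large values in [13]. The martingale decomposition over dyadic lags is that of [14].

Section 2 describes the linear model and Section 3 the asymptotic setting. Section 4 states the results and derives them from one expansion. Section 5 discusses volatility modeling. The expansion is proved in the appendix.

## 2 The linear model

We write $\langle k\rangle=k+1$ and $\bar\phi_k=\sum_{i>k}\phi_i$.

**Assumption 1.** The sequence $(\phi_i)_{i\ge1}$ is completely monotone, has sum one, and satisfies $\bar\phi_k\sim Kk^{-\alpha}$ with $K>0$ and $\alpha\in(0,1/3)$.

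As in [10], let $\psi=\sum_{l\ge0}\phi^{*l}$, extended by zero to negative indices. By Kaluza's theorem [11], $\psi$ is completely monotone. By Karamata's theorem, $\psi_k\sim\bar\psi k^{\alpha-1}$ for some $\bar\psi>0$. Complete monotonicity implies that the $m$-th differences of $\bar\phi$ and $\psi$ are $O(\langle k\rangle^{-\alpha-m})$ and $O(\langle k\rangle^{\alpha-1-m})$.

**Assumption 2.** We have $\xi_k=\sigma\sum_{i\ge0}\pi_i\varepsilon_{k-i}$, where the $\varepsilon_k$ are iid standard Gaussian, $\sigma>0$, and $\sum_i\pi_iz^i=(1-z)^{-d}$ with $0<d<1/2-\alpha$.

Put
$$\eta=3\alpha+2d-1,\qquad \beta=\tfrac12-\alpha-d=\tfrac{\alpha-\eta}2,\qquad H=1-\beta,\qquad \Delta_n=\sigma n^{-\beta}.$$
We fix $\phi$ and take $|\eta|$ small. Thus $d$ is close to $(1-3\alpha)/2>0$ and $\beta$ is close to $\alpha/2<1/6$.

The linear model at its instability is the stationary Gaussian process $Y=\psi*\xi$. Its covariance satisfies $c_k\asymp\sigma^2\langle k\rangle^{-2\beta}$ uniformly in small $\eta$, and $c_k\sim\bar c\sigma^2k^{-2\beta}$. Its partial sums are of order $n\Delta_n=\sigma n^H$ and converge, after normalization, to a fractional Brownian motion with Hurst parameter $H$. We use the Wick powers ${:}Y^2{:}=Y^2-c_0$ and ${:}Y^3{:}=Y^3-3c_0Y$.

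The transition is governed by
$$\Lambda(n)=\frac1n\sum_{0\le l<k<n}\psi_{k-l}\,c_{k-l}.$$
Since $\psi_kc_k\asymp\sigma^2k^{\eta-1}$, this sequence is bounded for $\eta<0$, grows like $\log n$ for $\eta=0$, and grows like $n^\eta$ for $\eta>0$.

## 3 The asymptotic setting

**Assumption 3.** The function $f$ is odd, bounded and $C^1$. For some $c,g>0$, we have $0\le f'(y)\le1-c\min(y^2,1)$ on $\mathbb R$, and $f(y)=y-gy^3+O(y^5)$ at zero.

Examples are $\tanh$ and $\arctan$. We consider (1.1) for $k\in\mathbb Z$. The parameters $f,\sigma,d$ stay fixed as the observation scale $n$ tends to infinity. Let $Z^n$ be the Donsker line on $[0,1]$ defined by
$$Z^n_{k/n}=\Big(\operatorname{Var}\sum_{l<n}Y_l\Big)^{-1/2}\sum_{l<k}y_l,$$
where sums start at zero. Let $\mathcal K_n$ be the excess kurtosis of $Z^n_1$, and put $\mathcal V_n=\operatorname{Var}\sum_{l<n}y_l^2$.

The strength of the nonlinearity at scale $n$ will be
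$$\lambda(n)=\bar g(n)\,n^\alpha\Delta_n^2=\bar g(n)\sigma^2n^\eta,\qquad \frac1{\bar g(n)}=\frac1g+18\Lambda(n).$$
From $\Lambda(n)\asymp\sigma^2\sum_{1\le k<n}k^{\eta-1}$ and $0\le\Lambda(2n)-\Lambda(n)\lesssim\sigma^2n^\eta$, we get
$$\sup_n\lambda(n)\lesssim\sigma^2+|\eta|,\qquad \Big|\log\frac{\lambda(n')}{\lambda(n)}\Big|\lesssim\sigma^2+|\eta|\quad(n\le n'\le2n).\tag{3.1}$$
As $n\to\infty$, $\lambda(n)$ decays like $n^\eta$ if $\eta<0$, and
$$18\bar\psi\bar c\,\lambda(n)\sim\frac1{\log n}\ \ (\eta=0),\qquad 18\bar\psi\bar c\,\lambda(n)\to\eta(1+\eta)\ \ (\eta>0).\tag{3.2}$$

## 4 Main results

**Theorem 4.1.** Under Assumptions 1–3, there exist $\sigma_0,\eta_0>0$, depending only on $\phi$ and $f$, with the following property. For $0<\sigma\le\sigma_0$ and $|\eta|\le\eta_0$, there is a gain $a_c=1+3gc_0+O(\sigma^3)$ for which (1.1) has almost surely exactly one solution. This solution is stationary, $\operatorname{Var}\sum_{l<n}y_l\asymp\sigma^2n^{2H}$, and $(Z^n)$ is tight in $C[0,1]$.

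The next two theorems concern this solution, under the same assumptions and restrictions. Define
$$\mathcal J(x)=\frac{(1-x)_+^\alpha-(-x)_+^\alpha}{\alpha},\qquad \mathcal C(x)=\int_0^1\frac{dt}{|x-t|^{\alpha}},\qquad k_\alpha=\frac43\,\frac{\int_{-\infty}^1\mathcal J\,\mathcal C^3}{\big(\int_0^1\mathcal C\big)^2}>0 .$$

### 4.1 The Gaussian case

**Theorem 4.2.** If $-\eta_0\le\eta\le0$, then $(Z^n)$ converges in law to a standard fractional Brownian motion with Hurst parameter $H$. If $\eta<0$, then $\mathcal V_n\asymp n^{4H-2}$. If $\eta=0$, then
$$\mathcal K_n\sim-\frac{k_\alpha}{\log n},\qquad \mathcal V_n\asymp\frac{n^{4H-2}}{(\log n)^{2/3}}.$$

### 4.2 The non-Gaussian case

**Theorem 4.3.** If $0<\eta\le\eta_0$, then no limit point of $(Z^n)$ is Gaussian. More precisely, for a constant $C$ depending only on $\phi$ and $f$,
$$\limsup_{n\to\infty}|\mathcal K_n+k_\alpha\eta|\le C\eta^{5/4},\qquad \limsup_{n\to\infty}\Big|\frac{\log \mathcal V_n}{\log n}-\Big(4H-2-\frac{2\eta}3\Big)\Big|\le C\eta^{5/4}.$$

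We do not prove that the limit point is unique, nor that $a_c$ is the only gain with these properties.

### 4.3 Proofs of the theorems

The theorems follow from the next proposition, proved in the appendix. Its constants depend only on $\phi$ and $f$.

**Proposition 4.1.** There exist $\sigma_0,\eta_0>0$ and an integer $N$ such that, for $\sigma\le\sigma_0$ and $|\eta|\le\eta_0$, there is a gain $a_c=1+3gc_0+O(\sigma^3)$ for which (1.1) has a unique solution. It is stationary and centered. With $s_j=N^j$ and $\lambda_j=\lambda(s_j)$, there are numbers $g_j,z_j>0$ and $\mu_j$ such that $g_0=g+O(\sigma)$, $z_0=1$, and
$$\frac1{g_{j+1}}-\frac1{g_j}=18\big(\Lambda(s_{j+1})-\Lambda(s_j)\big)\big(1+O(\lambda_j^{1/4})\big),\qquad \log\frac{z_{j+1}}{z_j}=\frac13\log\frac{g_{j+1}}{g_j}+O(\lambda_j^{5/4}).\tag{4.1}$$
Moreover, for $s_j/N<n\le s_j$ and $J_l=\sum_{0\le k<n}\psi_{k-l}$, we have $\|\sum_{k<n}y_k\|_{L^{100}}\lesssim n\Delta_n$ and
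$$\Big\|\sum_{k<n}(y_k-Y_k)+g_j\sum_{l\in\mathbb Z}J_l\,{:}Y_l^3{:}\Big\|_{L^2}\lesssim n\Delta_n\big(\lambda_j^{3/2}+\lambda_jn^{-\alpha}\big),\tag{4.2}$$
$$\Big\|\sum_{k<n}\big(y_k^2-\mu_j-z_j\,{:}Y_k^2{:}\big)\Big\|_{L^2}\lesssim\lambda_j^{1/2}z_j\,n\Delta_n^2.\tag{4.3}$$

Let $S=\sum_{k<n}Y_k$ and $D=\sum_{k<n}(y_k-Y_k)$. Summing (4.1) gives $g_j\asymp\bar g(n)$. The series in (4.2) has norm $O(n^{1+\alpha}\Delta_n^3)$, because $\alpha<3\beta<1/2$. Hence $\|D\|_{L^2}\lesssim\lambda_jn\Delta_n$. This gives the variance in Theorem 4.1, and tightness follows from Kolmogorov's criterion since $2H>1$. If $\eta\le0$, then $\lambda_j\to0$, so $Z^n$ has the same limit as for the linear model.

Let now $\eta\ge0$, and expand the fourth cumulant of $S+D$. By interpolation between $L^2$ and $L^{100}$, the terms containing $D$ at least twice are $O(\lambda_j^{3/2})(n\Delta_n)^4$. The term linear in $D$ is $4\,\mathbb E[(S^3-3S\operatorname{Var}S)D]$. Therefore (4.2) gives, for large $n$,
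$$\mathcal K_n=-\frac{24g_j\sum_lJ_l\operatorname{Cov}(S,Y_l)^3}{(\operatorname{Var}S)^2}+O(\lambda_j^{3/2}).$$
By dominated convergence, the first term is equivalent to $-18\bar\psi\bar c\,g_j\sigma^2n^\eta\,k_{\alpha,\eta}$. Here $k_{\alpha,\eta}=k_\alpha+O(\eta)$ is defined like $k_\alpha$, with exponent $2\beta$ in $\mathcal C$.

Since $\Lambda(n)\to\infty$, (4.1) shows that $g_j/\bar g(n)\to1$ if $\eta=0$, and that $\limsup|g_j/\bar g(n)-1|\lesssim\eta^{1/4}$ if $\eta>0$. With (3.2), this proves both statements on $\mathcal K_n$. The moments of order four pass to any limit point of $Z_1^n$, which is therefore not Gaussian for small $\eta>0$.

Finally, $\operatorname{Var}\sum_{k<n}{:}Y_k^2{:}\asymp n^2\Delta_n^4$, so (4.3) gives $\mathcal V_n\asymp z_j^2\sigma^4n^{4H-2}$. By (4.1),
$$\log z_j=\tfrac13\log \bar g(n)+O\Big(1+\sum_{i<j}\lambda_i^{5/4}\Big).$$
The last sum is bounded if $\eta\le0$, and is $O(\eta^{5/4}j)$ for large $j$ if $\eta>0$. This gives the three statements on $\mathcal V_n$. ∎

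## 5 Application to volatility modeling

Following [10], one may read $y$ as a log-volatility. Then $\xi$ is a persistent flow of news, and $f$ limits the reaction to past volatility. In the range of parameters treated here, the aggregated log-volatility has the same Hurst exponent on both sides of $\eta=0$. This exponent alone therefore cannot detect the transition. For $\eta>0$, however, aggregation never makes the log-volatility Gaussian, and the fluctuations of its square are less persistent than in a Gaussian model with the same $H$.

The threshold $3\alpha+2d=1$ suggests a transition at $\alpha=1/3$ for iid innovations. Our proof needs $d>0$ and does not cover that case.

## A Appendix

### A.1 Inputs and norms

Fix $\kappa=10^{-4}\min(\alpha,1-3\alpha)$ and $p=10^4/\kappa$, and assume $|\eta|\le\kappa/100$. Then $3(\beta+\kappa)<1/2$ and $\alpha+\beta+\kappa<1/2$. By (3.1), we may assume that $\lambda(n)/\lambda(n')\lesssim(n/n'+n'/n)^{\kappa/4}$. Put $\Theta_n=n^{1-\alpha}\Delta_n$. Throughout, $|a-1|\lesssim\sigma^2$.

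For a sequence $u=(u_k)_{k\ge0}$, the *process with input $u$* is defined for $k\ge0$ by
$$y_k=u_k+\xi^0_k+\sum_{i=1}^k\phi_ix_{k-i},\qquad x_k=af(y_k),\qquad \xi_k^0=\sigma\sum_{i=0}^k\pi_{k-i}\varepsilon_i .$$
It is non-decreasing in $u$. Put $B=y-x$. In this appendix, $Y=\psi*(u+\xi^0)$ is the linear process with the same input, and $h=\psi*u$ is its mean. Wick powers still refer to $c_0$. We have
$$x=Y-\psi*B,\qquad \sum_{l<n}B_l=\sum_{l<n}(u_l+\xi^0_l)-\sum_{l<n}\bar\phi_{n-1-l}\,x_l.\tag{A.1}$$

Let $\mathcal F_t=\sigma(\varepsilon_i,\ i<t)$. Given $\mathcal F_t$, the future $(y_{t+k})_k$ is the process whose input is the *state*
$$u^t_k=u_{t+k}+\sigma\sum_{0\le i<t}\pi_{t+k-i}\varepsilon_i+\sum_{0\le i<t}\phi_{t+k-i}x_i.$$
We call the last two terms the noise part and the input generated by $x$. The state $\hat u^t$ of $Y$ is defined in the same way. Let $G$ be the state of the stationary linear model at time zero. With the input $G+m\bar\phi$, the process $Y$ is $m$ plus the stationary linear model, and $\hat u^t$ has the law of $G+m\bar\phi$ for every $t$.

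Put $S_{t,r}(x)=\sum_{t-r\le l<t}x_l$. We measure inputs and outputs by
$$[u]_k=\sigma^{-1}\langle k\rangle^{\alpha+\beta}\big(|u_k|+k|u_k-u_{k-1}|\big),\qquad \|u\|_n=\max_{k<n}\Big(\frac{\langle k\rangle}n\Big)^\kappa[u]_k,$$
$$|x|_{t,n}=\frac{|S_{t,n}(x)|}{n\Delta_n}+\sum_{r=1}^n\Big(\frac rn\Big)^\kappa\frac{|S_{t,r}(x)|}{r^2\Delta_r}.$$
The following facts come from the kernel bounds and summation by parts.

1. We have $\|u\|_m\le(n/m)^\kappa\|u\|_n$ for $m\le n$, and $\|u_{t+\cdot}\|_n\lesssim(n/(t+n))^{\alpha+\beta}\|u\|_{t+n}$. An input can be modified from time $n$ on so that $\|u\|_m\lesssim\|u\|_n$ for all $m\ge n$. We do so without further mention.
2. For $l<n$, $|h_l|\lesssim\|u\|_n\Delta_n(n/\langle l\rangle)^{\beta+\kappa}$. For $n/4\le l<n$, $|h_l-h_{l-1}|\lesssim\|u\|_n\Delta_n/n$.
3. The input generated at time $t$ by the values of $x$ on $[t-n,t)$ has $\|\cdot\|_m$ norm $O((n/m)^\kappa|x|_{t,n})$. On the $i$-th following block of length comparable to $n$, its norm is $O(i^{-1-\alpha}|x|_{t,n})$.
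4. The norms of $G$, of the noise parts, and of $Y$ and $\hat u^t$ for zero input have moments of all orders, bounded uniformly in $t$ and $n$. Indeed, the $m$-th difference of a noise part at lag $k$ has standard deviation $O(\sigma\langle k\rangle^{-\alpha-\beta-m})$, and $S_{t,r}(Y)$ has standard deviation $O(r\Delta_r)$.

**Lemma A.1.** If $q\le3$, $n\le s$ and $|\chi_l|\le(s/\langle l\rangle)^{(3-q)(\beta+\kappa)}$, then
$$\Big\|\sum_{l<n}\chi_l\,{:}Y_l^q{:}\Big\|_{L^2}\lesssim s\Delta_s^q(1+\|u\|_s)^q.$$

*Proof.* Expand in Hermite polynomials of $Y_l-h_l$. By Fact 2 and $c_0-\operatorname{Var}Y_l\lesssim\Delta_{\langle l\rangle}^2$, the coefficient of degree $m$ is $O\big(((1+\|u\|_s)\Delta_s(s/\langle l\rangle)^{\beta+\kappa})^{q-m}\big)$. The covariances are at most $c_{|l-l'|}$. The claim follows because $(xx')^{-(3-m)(\beta+\kappa)}|x-x'|^{-2m\beta}$ is integrable on $[0,1]^2$. ∎

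Let $\|v\|_{CM}$ be the norm in $\ell^2[0,n)$ of $\sigma^{-1}\pi^{-1}*v$, where $\pi^{-1}$ has generating function $(1-z)^d$. The window $n$ will be clear from the context.

**Lemma A.2.** Let $F$ be a function of $(u_k+\xi^0_k)_{k<n}$. Let $\rho(u)$ be its mean and $\rho_2(u)$ its $L^2$ norm. Then
$$|\partial_\tau^m\rho(u+\tau v)|\le\sqrt{m!}\,\|v\|_{CM}^m\,\rho_2(u+\tau v),\qquad |\rho(u+v)-\rho(u)|\lesssim\min(\|v\|_{CM},1)\big(\rho_2(u)+\rho_2(u+v)\big).$$
Moreover, $\|v\|_{CM}$ is bounded by a constant times the sum, over the dyadic ranges of $k<n$, of the maximum of $[v]_k$. In particular, $\|\bar\phi\|_{CM}\lesssim1/\Delta_n$ and $\|\phi_{\cdot+r}\|_{CM}\lesssim1/(r\Delta_r)$.

*Proof.* The two inequalities follow from the Cameron–Martin formula. For the last claim, write
$$(\pi^{-1}*v)_k=v_k\sum_{i>k}|\pi_i^{-1}|+\sum_{i=1}^k|\pi_i^{-1}|\,(v_k-v_{k-i}),$$
with $|\pi^{-1}_i|\lesssim i^{-1-d}$. Since $\alpha+\beta+d=1/2$, the values of $v$ in the dyadic range of $k'\le k$ contribute $O\big(\sigma\langle k\rangle^{-1/2}(\langle k'\rangle/\langle k\rangle)^{1-\alpha-\beta}\big)$ times the maximum of $[v]$ on that range. It remains to take $\ell^2$ norms. ∎

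### A.2 The induction hypotheses

We choose constants in this order: $\theta$ small; $C_1,C_2,C_3$ large; $N$ large; $\nu$ small; $M$ and $C_0$ large; finally $\sigma_0,\eta_0$ small. The symbol $\lesssim$ hides constants independent of $N$ and of the later choices. We write $\lesssim_N$ or $C_N$ if they also depend on $N$, and $\lesssim_*$ or $C_*$ if they also depend on $\nu,M,C_0$. The term $o(1)$ tends to zero with $\sigma_0$ and $\eta_0$, uniformly in the scale.

We follow two observables: $O=B$, of degree $q=3$, and $O=y^2$, of degree $q=2$. Let
$$W_j(m)=\frac1{s_j}\,\mathbb E\sum_{l<s_j}O_l\qquad\text{for the input }G+m\bar\phi .$$
By Lemma A.2, this function is smooth, and its derivatives are continuous in $a$. It has the parity of $q$. Write its Taylor polynomial of degree $q$ as $r_jm+g_jm^3$ or $\mu_j+z_jm^2$. Define accordingly
$$Q_j(Y)=r_jY+g_j{:}Y^3{:}\ \text{ or }\ \mu_j+z_j{:}Y^2{:},\qquad \mathcal U_j=\lambda_j\Theta_{s_j}\ \text{ or }\ z_js_j\Delta_{s_j}^2.$$

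**$(P_j)$** We have $|r_j|\le\lambda_j^{3/2}s_j^{-\alpha}$, and the ratios $g_j/\bar g(s_j)$ and (for $j\ge1$) $z_j/z_{j-1}$ lie in $[1/2,2]$. For both observables, every input $u$ and every $n\le s_j$,
$$\Big\|\sum_{l<n}(O_l-Q_j(Y_l))\Big\|_{L^2}\le C_0\lambda_j^{1/2}\,\mathcal U_j\,(1+\|u\|_{s_j})^{q+1}.\tag{A.2}$$

Under $(P_j)$, Lemma A.1 shows that changing the input by $e$ changes $\sum_{l<n}Q_j(Y_l)$, in $L^2$, by at most a constant times
$$\mathcal U_j\,\|e\|_{s_j}(1+\|u\|_{s_j}+\|e\|_{s_j})^{q-1}.\tag{A.3}$$

For a length $n$, put $A=\|u\|_n$ and $X=|x|_{n,n}$. Let $\gamma$ be $|Y|_{n,n}$ for zero input, and let $\Gamma(A)=\min(C_1A,\ \theta A+C_2\lambda(n)^{-1/2})$.

**$(L_n)$** For every input, $\big\|(X-\Gamma(A)-\gamma-1)_+\big\|_{L^p}\le\nu(1+A)$.

For $n\ge N$, split $[0,n)$ into blocks $i=0,\dots,N-1$ of length $\lfloor n/N\rfloor$ or $\lceil n/N\rceil$, in any order. On block $i$, let $w_i$ be the norm of $u$, let $A_i$ be the norm of the state at its start, and let $X_i$ be the norm of $x$. Put $\hat w_i=\sum_{i'\le i}\langle i-i'\rangle^{\alpha-1}w_{i'}$ and $\bar w=\max_iw_i$.

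**$(E_n)$** For every input and every such splitting, $\|X_i\|_{L^p}+\|A_i\|_{L^p}\le C_3(1+\hat w_i)$.

Facts 1 and 3 give
$$w_i\les​sim N^\kappa\langle i\rangle^{-\alpha-\beta-\kappa}A,\qquad \hat w_i\lesssim N^\kappa\langle i\rangle^{-\beta-\kappa}A,\tag{A.4}$$
$$A_i\lesssim V_i+w_i+\sum_{i'<i}(i-i')^{-1-\alpha}X_{i'},\tag{A.5}$$
where $V_i$ is the norm of the noise part. Splitting $S_{n,r}(x)$ along the blocks gives
$$X\lesssim N^{-\kappa}\sum_i(N-i)^{\beta+\kappa-1}X_i.\tag{A.6}$$
When $(L)$ holds for the block lengths, we can write
$$X_i\le\Gamma(A_i)+\gamma_i+1+Z_i,\tag{A.7}$$
where $Z_i\ge0$ has $L^p$ norm at most $\nu(1+A_i)$ given the previous blocks.

In Sections A.3–A.6, we assume $(P_i)$ for $i\le j$, and $(L_n)$ and $(E_n)$ for $n\le s_j$. We put $T=s_{j+1}$.

### A.3 First consequences

Let $\mathfrak e_r(A)=\lambda(r)(1+A)^3+C_0\lambda(r)^{3/2}(1+A)^4$.

**Lemma A.3.** (a) If $t+n\le T$, then $\big\|\,\|u^t\|_n\big\|_{L^p}\lesssim_N1+(n/(t+n))^{\beta-\kappa}\|u\|_{t+n}$.

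If $r\le t\le T$ and $A=\|u\|_t$, then:

(b) $\|S_{t,r}(x)\|_{L^p}\lesssim_Nr\Delta_r(1+A)$ and $\|S_{t,r}(B)\|_{L^p}\lesssim_N\Theta_r(1+A)$;

(c) $\|S_{t,r}(B)\|_{L^2}\lesssim_N\Theta_r\,\mathfrak e_r(A)$ and $\|S_{t,r}(x-Y)\|_{L^2}\lesssim_Nr\Delta_r\,\mathfrak e_r(A)$.

*Proof.* Iterating (A.5) and (A.7) gives $\|X\|_{L^p}\lesssim_N1+A$ for all lengths up to $T$. With Fact 3, this proves (a) when $t\le N^2n$.

Let $F(t,n)$ be the left side of (a). If $t>N^2n$, then $Nn\le s_j$. Applying $(E_{Nn})$ and (A.4) to the last block, we get
$$F(t,n)\le C+CN^{-\beta}F\big(t-(N-1)n,\,Nn\big).$$
We take $N^\kappa\ge C$ and iterate. This proves (a).

For (b), restart the process at time $t-r$ and use (a) and (A.1).

For the first bound in (c), restart at $t-r$ and use $(P_i)$ with $s_i/N<r\le s_i$, together with Lemma A.1. If $r>s_j$, first split the sum into $N$ parts.

Finally, $x-Y=-\psi*B$. By summation by parts, $S_{t,r}(x-Y)$ is a linear combination of the $S_{t,r'}(B)$. The coefficients are $O(\psi_{r'}+\psi_{r'-r})$ for $r'\le2r$ and $O(r\,r'^{\alpha-2})$ for $r'>2r$, with an additional $O(rt^{\alpha-1})$ at $r'=t$. Summing gives the second bound. ∎

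### A.4 Large values

We prove $(L_n)$ and $(E_n)$ for $n\le T$. Write $\lambda=\lambda(n)$.

**Step 1: comparison with a positive input.** Let $U$ equal $w_i\sigma s^\kappa\langle k\rangle^{-\alpha-\beta-\kappa}$ at position $k$ of block $i$, where $s$ is the length of that block. If $n<N$, we use a single block. Then $|u|\le U$.

Put $\delta=x[U]-x[0]\ge0$, where brackets indicate the input, and define $\delta y$ and $\delta B$ likewise. By monotonicity, $|x[u]-x[0]|\le\delta+\delta'$ with $\delta'=x[0]-x[-U]$. By symmetry, $\delta'$ has the law of $\delta$. By (A.1),
$$\sum_{l<n}\delta B_l\le\sum_{l<n}U_l\lesssim\Theta_nA.\tag{A.8}$$
The norm of $\psi*U$ on block $i$ is $O(\hat w_i)$, and $S_{n,r}(\psi*U)\lesssim r\Delta_nA$.

We shall prove, up to small errors, that
$$S_{t,r}(\delta)\le2S_{t,r}(\psi*U),\qquad S_{n,r}(\delta)\lesssim(r/n)^{2/3}\,n\Delta_n\,(A/\lambda)^{1/3}.\tag{A.9}$$
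The first bound shows that $\delta$ has norm $O(\hat w_i)$ on block $i$, and that $|\delta|_{n,n}\lesssim A$. The geometric mean of the two bounds, with weights $1-\beta$ and $\beta$, gives $|\delta|_{n,n}\lesssim A(\lambda A^2)^{-\beta/3}$. We choose $C_1,C_2$ so that these imply
$$2|\delta|_{n,n}\le\Gamma(A)-\theta A/2 .$$

**Step 2: bounded $n$.** Let $n\le n_0$, where $n_0$ is any fixed number. For small $\sigma$, we have $\delta\le a\,\delta y\le a^{n+1}\psi*U\le2\psi*U$ if $a\ge 1$, and $\delta\le\delta y\le\psi*U$ otherwise. Assumption 3 gives
$$\delta B\ge c'\min(\delta y^3,\delta y)-|a-1|\,\delta y\ge c''\delta^3-|a-1|\,\delta y.$$
So $\sum_l\delta_l^3\lesssim\Theta_nA$ by (A.8). As $\bar g(n)\asymp1$, Hölder's inequality shows that (A.9) holds without error. For zero input, $x-Y=O(\sigma^3)$ in $L^p$. This proves $(L_n)$ and $(E_n)$ for $n\le n_0$, without any induction hypothesis.

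**Step 3: moderate inputs, in probability.** Fix $M'$ and $\zeta_0>0$. We claim the following, for suitable $n_0$ and small $\sigma_0,\eta_0$. If $n>n_0$ and $\bar w\le M'\lambda^{-1/2}$, then outside an event $\mathcal E$ of probability at most $\zeta_0$,
$$X\le\Gamma(A)+\gamma+1,\qquad X_i\le\gamma_i'+1+C\hat w_i+\bar w/N\quad(i<N).\tag{A.10}$$
Here $\gamma'_i$ is the norm of $Y[0]$ on block $i$.

By Lemma A.3(c), $x[0]-Y[0]$ has norms $o(1)$, so it suffices to study $\delta$. Take a small $\zeta$ and a scale $\ell=s_{j'}$ with $\zeta n/N^2<\ell\le\zeta n/N$. This is possible if $n_0\ge N/\zeta$. Cut each block into cells $I$ of length $\ell$, the last one being possibly shorter. Call a variable *negligible* if its $L^1$ norm is at most $(C'\zeta^{c}+o(1))(1+\bar w)$, where $c>0$ and $C'$ do not depend on $\zeta$, and $o(1)$ is taken at fixed $\zeta$.

Let $A_I$ be the norm of the state on $I$, for the input $U$. By (A.5) and (A.7), the states at the starts of the blocks have $L^p$ norms at most $C_N(1+\bar w)$. Lemma A.3(a) then gives $\|A_I\|_{L^p}\lesssim_N1+\bar w\zeta^{-\kappa}k^{-\beta}$ for the $k$-th cell of a block. Hence, for $m\le4$,
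$$\sum_I\Theta_\ell\,\mathbb E(1+A_I)^m\lesssim_N\Theta_n\big(\zeta^{-1}+\bar w^m\zeta^{(m-1)\beta-\alpha-m\kappa}\big).\tag{A.11}$$
For zero input, the states on all cells have $L^p$ norms at most $C_N$.

Let $b_I$ be the largest $L^1$ norm of a partial sum of $\delta B$ in $I$. By Lemma A.3(b), (c) and (A.11),
$$\max_Ib_I\lesssim_N\zeta^{1/2}\Theta_n(1+\bar w),\qquad \sum_Ib_I\le\big(C'\zeta^{-4\kappa}+o(1)\big)\Theta_n(1+\bar w).\tag{A.12}$$

On each cell, let $D\ge0$ be the convolution of $\psi$ with the difference of the two states at the start of the cell. Apply (A.2) to both processes and subtract. This gives
$$\sum_{l\in I}\delta B_l=g_{j'}\sum_{l\in I}D_l^3+e_I,\qquad\text{with }\ \Theta_n^{-1}\sum_I|e_I|\ \text{ negligible}.\tag{A.13}$$
Indeed, by Lemma A.1, the terms of degree at most two in $D$ contribute $O(\lambda(1+\bar w)^2)=o(1+\bar w)$ at fixed $\zeta$. The remainders in (A.2) are handled by (A.11) with $m=4$, since $\lambda^{3/2}\bar w^4\le M'^3\bar w$ and $3\beta-\alpha-4\kappa>0$.

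Now $S_{t,r}(\delta)=S_{t,r}(\psi*U)-\sum_l\chi_l\,\delta B_l$, where $\chi_l=\sum_{t-r\le k<t}\psi_{k-l}$ is non-negative and has supremum and total variation $O(n^\alpha)$. Replacing $\chi$ by a constant on each cell costs $O(n^\alpha\max_Ib_I)$ in $L^1$. By (A.13), the first bound in (A.9) therefore holds up to $n\Delta_n$ times a negligible variable.

Next, (A.8) and (A.13) bound $g_{j'}\sum_{l<n}D_l^3$ by $C\Theta_n$ times the sum of $A$ and a negligible variable. Also $\mathbb E|\sum_{l\in I}(\delta_l-D_l)|\lesssim\ell^\alpha b_I$. By (A.12), the sum of these differences over all cells is $n\Delta_n$ times a negligible variable. Hölder's inequality gives the second bound in (A.9) for $r\ge\ell$, with $A$ increased by a negligible variable and with the same type of additive error.

Finally, by Lemma A.3(b), the values $r\le\zeta'n$ contribute at most $C_N\zeta'^\kappa(1+\bar w)$ to the norms in $L^1$. Choosing $\zeta'$, then $\zeta$, then $\sigma_0,\eta_0$ proves (A.10).

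**Step 4: proof of $(E_n)$.** By causality, we may set the input to zero after block $i$, so that $\bar w\le N\hat w_i$. By (A.5), it suffices to bound $X_i$.

Suppose $\bar w\le N\lambda^{-1/2}$. By (A.5) and (A.7), $X_i$ is at most $C_N$ times the sum of $1+\bar w$, of Gaussian norms, and of the $Z_{i'}$. Moreover, $\|Z_{i'}\|_{L^p}\le C_N\nu(1+\bar w)$. Hence
$$\|X_i1_{\mathcal E}\|_{L^p}\le C_N\big(\zeta_0^{1/(2p)}+\nu\big)(1+\bar w)\le(1+\bar w)/N$$
for small $\nu$ and $\zeta_0$. We conclude by (A.10).

For larger inputs, use $\Gamma(A_i)\le\theta A_i+C\lambda^{-1/2}$. For small $\theta$, (A.5) and (A.7) form a subcritical renewal inequality, whose resolvent is $O(\langle i\rangle^{-1-\alpha})$. Thus
$$X_i\lesssim\sum_{i'\le i}\langle i-i'\rangle^{-1-\alpha}\big(\theta w_{i'}+Z_{i'}+V_{i'}+\gamma_{i'}+\lambda^{-1/2}\big).\tag{A.14}$$
The same argument for the $L^p$ norms, with $\nu\le\theta$, gives
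$$\|X_i\|_{L^p}+\|A_i\|_{L^p}\lesssim\lambda^{-1/2}+\sum_{i'\le i}\langle i-i'\rangle^{-1-\alpha}w_{i'}.\tag{A.15}$$
This is $O(\hat w_i)$ when $\bar w\ge N\lambda^{-1/2}$. In both cases the constant is independent of $N$ and of the previous scales, which fixes $C_3$.

**Step 5: proof of $(L_n)$.** Suppose $A\ge M\lambda^{-1/2}$. Insert (A.4), (A.14) and (A.15) into (A.6). Then $X$ is at most $C\theta N^{-\alpha}A$ plus a variable of $L^p$ norm $O(\nu N^{-\alpha}A+N^\beta\lambda^{-1/2})$. This proves $(L_n)$ for $N$ and then $M$ large.

Suppose $A<M\lambda^{-1/2}$, so that Step 3 applies. Let $V_i^*$ be $1+A$ plus the sum of the Gaussian norms known at the end of block $i$. These are the $\gamma_{i'}$ with $i'\le i$, and the norms on all blocks of the noise parts of the states at the block boundaries reached so far. Let $\tau$ be the first $i$ such that $Z_i>C_4^{i+1}V_i^*$, where $C_4$ is large in terms of $N$.

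If there is no such $i$, then $X\le C_NV^*_{N-1}$. By (A.10), this event contributes at most $C_N\zeta_0^{1/(2p)}(1+A)\le\nu(1+A)/2$ to the norm in $(L_n)$.

On $\{\tau=i\}$, (A.5) and (A.7) give $X_i\le2Z_i$ and $V_i^*+\sum_{i'<i}X_{i'}\le Z_i/N^2$. The state at the end of block $i$ therefore has norm $O((i'-i)^{-1-\alpha}Z_i)$ on each later block $i'$. Apply $(E_n)$ to the restarted process: $X_{i'}$ has conditional $L^p$ norm $O((i'-i)^{\alpha-1}Z_i)$. By (A.6), and then $(E_n)$ and (A.4),
$$\|X1_{\tau=i}\|_{L^p}\lesssim N^{-\kappa}(N-i)^{-1/2}\|Z_i\|_{L^p}\lesssim N^{-\kappa}(N-i)^{-1/2}\,\nu\big(1+N^\kappa\langle i\rangle^{-\beta-\kappa}A\big)\lesssim N^{-\kappa}\nu(1+A).$$
These events are disjoint, so together they contribute $O(N^{1/p-\kappa})\nu(1+A)$. This proves $(L_n)$ for large $N$. ∎

### A.5 Dependence of the remainder on the input

From now on, $s=s_j$, $\lambda=\lambda_j$ and $\mathcal U=\mathcal U_j$. Let
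$$\rho(u)=\mathbb E\sum_{l<s}(O_l-Q_j(Y_l)).$$
The norm $\|\cdot\|_s$ does not control the Cameron–Martin norm uniformly in $s$. We therefore need to show that the first coordinates of the input are forgotten.

**Lemma A.4.** If $\|u\|_s,\|u'\|_s\le\lambda^{-\kappa}$, then
$$|\rho(u)-\rho(u')|\lesssim_*\lambda^{1/2}\,\mathcal U\,\big(\lambda^{-1/8}\|u-u'\|_s+\lambda\big).$$

*Proof.* Let $n_1=\lfloor\lambda^{60}s\rfloor$. Using a cutoff that is linear between $n_1/2$ and $n_1$, write $u'-u=v+v'$, with $v'$ supported in $[0,n_1)$ and $\|v\|_{CM}\lesssim\lambda^{-60\kappa}\|u-u'\|_s$. If $n_1<2$, take $v'=0$. Lemma A.2 and (A.2) handle $v$.

It remains to show that $\rho$ changes by $O(\lambda^{3/2}\mathcal U)$ between two inputs of norm $O(\lambda^{-\kappa})$ that agree from time $n_1$ on. Comparing both with their maximum, we may assume $u\le u'$. Let $\delta$ denote differences between the two processes, so that $\delta x\ge0$. We have
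$$\delta h_l\lesssim\lambda^{-\kappa}\Delta_s(s/\langle l\rangle)^{\beta+\kappa}\min(1,n_1/\langle l\rangle)^{1/4},$$
so the mean of $\sum_lQ_j(Y_l)$ changes by $O(\lambda^{10}\mathcal U)$.

For the sum of the $O_l$, consider
$$\mathfrak m(t)=\sum_{l<t}\bar\phi_{t-1-l}\,\mathbb E\,\delta x_l=\sum_{l<t}(u'-u)_l-\sum_{l<t}\mathbb E\,\delta B_l,\qquad\bar{\mathfrak m}(t)=\max_{t'\le t}\mathfrak m(t').$$
By Lemma A.3(b), $\bar{\mathfrak m}(2n_1)\lesssim_*\lambda^{-61\kappa}\Theta_{n_1}$.

Let $2n_1\le t\le s/2$. By positivity, $\sum_{l<t}\mathbb E\,\delta x_l\lesssim t^\alpha\bar{\mathfrak m}(t)$. For $t'\ge n_1$, Lemma A.2 gives $\|\delta u^{t'}\|_{CM}\lesssim\sum_r\delta x_{t'-r}/(r\Delta_r)$ on any window. Averaging over $t'\in[t/2,t]$, we find such a $t'$ with
$$\mathbb E\|\delta u^{t'}\|_{CM}\lesssim\bar{\mathfrak m}(t)/\Theta_t.\tag{A.16}$$

By Lemma A.3(a), on any given window ending before $s$, the states at time $t'$ have norm at most $\lambda^{-1/100}$ except with probability $O(\lambda^{100})$. Also $\lambda(t)\lesssim\lambda^{9/10}$. Condition on $\mathcal F_{t'}$ and use Lemmas A.2 and A.3(c). For $t'\le t''\le2t$, we obtain
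$$|\mathfrak m(t'')-\mathfrak m(t')|\lesssim_*\lambda^{1/2}\bar{\mathfrak m}(t)+\lambda^{10}\Theta_t .$$
Since $\Theta_{2t}\ge\sqrt2\,\Theta_t$, it follows that
$$\frac{\bar{\mathfrak m}(2t)}{\Theta_{2t}}\le\frac45\,\frac{\bar{\mathfrak m}(t)}{\Theta_t}+C_*\lambda^{10}.$$
Iterate until $t\asymp\lambda^{10}s$. The right side of (A.16) is then $O(\lambda^{10})$.

Split $\sum_lO_l$ at the corresponding $t'$. By (A.2) and Lemmas A.1 and A.2, the mean of the second part changes by $O(\lambda^9\mathcal U)$. For the first part, use $(P_i)$ with $s_i/N<t'\le s_i$. The constant term of $Q_i$ cancels in the difference, and $\mathcal U_i\lesssim(s_i/s)^{1/2}\mathcal U$. So its mean changes by $O(\lambda^4\mathcal U)$. ∎

### A.6 One renormalization step

**Lemma A.5.** The bound (A.2) holds at level $j+1$, and $z_{j+1}/z_j\in[1/2,2]$.

*Proof.* Cut $[0,T)$ into $N$ blocks of length $s$, and let $A=\|u\|_T$. On block $i$, let $Y'$ be the linear process restarted from the true state $u^{is}$. Thus $Y'-Y=\psi*e^i$ on that block, where $e^i=u^{is}-\hat u^{is}$. For $n\le T$,
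$$\sum_{l<n}(O_l-Q_j(Y_l))=\sum_{l<n}(Q_j(Y'_l)-Q_j(Y_l))+\sum_iR_i,\tag{A.17}$$
where $R_i$ is the remainder in (A.2) on block $i$.

*The first sum.* The input $e^i$ is generated by $x-Y$. By Lemma A.3, $\|e^i\|_s$ is at most $C_N\mathfrak e_s(A)$ in $L^2$ and $C_N(1+A)$ in $L^p$. Put $b=\lambda^{1/2}(1+A)$. By interpolation, its $L^3$ norm is at most
$$C_N(1+A)\min(1,b^2+C_0b^3)^{3/5}\lesssim_NC_0^{1/3}\lambda^{1/2}(1+A)^2.$$
By (A.3) and Hölder's inequality, the first sum has $L^2$ norm at most $C_NC_0^{1/3}\lambda^{1/2}\mathcal U(1+A)^{q+1}$.

*The second sum.* We measure it in units of $C_0\lambda^{1/2}\mathcal U$, and claim that its $L^2$ norm is at most
$$CN^{4\kappa}\big(N^{1/2}\log N+N^{1-(q+1)\beta}\big)(1+A)^{q+1}.\tag{A.18}$$
By $(E_T)$ and (A.4), $\|A_i\|_{L^p}\lesssim1+N^\kappa\langle i\rangle^{-\beta-\kappa}A$. So (A.18) bounds an incomplete last block, as well as the martingale $\sum_i(R_i-\rho(u^{is}))$. If $A\ge N^\beta$, it also bounds $\sum_i\rho(u^{is})$, by the triangle inequality. If $A<N^\beta$, Lemma A.4 allows us to replace $u^{is}$ by $\hat u^{is}$ at a cost $o(1)$.

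For the linear state, we show that for every input and every integer $k\ge0$,
$$|\mathbb E\rho(\hat u^{ks})|\lesssim\langle k\rangle^{-(q+1)\beta}(1+A')^{q+1},\qquad A'=\|u\|_{(k+1)s}.\tag{A.19}$$
The case $k=0$ is (A.2). Let $k\ge1$ and $t=ks$, and let $G_t$ be the linear state for zero input. Then $\hat u^t=G_t+h_t\bar\phi+v$, where
$$v_l=\sum_{l'=1}^l\bar\phi_{l-l'}(h_{t+l'}-h_{t+l'-1})=u_{t+l}+\sum_{0\le i<t}\phi_{t+l-i}(h_i-h_t)-h_t\bar\phi_{t+l}.$$
Use Fact 2, with the first formula for $v_l$ and the second for its differences. This gives $[v]_l\lesssim A'(\langle l\rangle/t)^{1+\beta}$ for $l<s$, and $|h_t|\lesssim k^{-\beta}A'\Delta_s$.

Let $\Pi$ be the Taylor polynomial of degree $q$ at zero of $m\mapsto\mathbb E\rho(G_t+m\bar\phi)$. Since $1+\beta\ge4\beta$, Lemma A.2 gives
$$\mathbb E\rho(\hat u^t)=\Pi(h_t)+O\big(k^{-(q+1)\beta}(1+A')^{q+1}\big)\tag{A.20}$$
when $k^{-\beta}A'\le1$. Otherwise (A.20) is trivial, as both of its other terms are bounded by the error.

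Now apply (A.20) to $u=G+m\bar\phi$ with $|m|\le\Delta_t$, and average over $G$. The left side becomes $\mathbb E\rho(G+m\bar\phi)$, which is $O(|m/\Delta_s|^{q+1})$ by the definition of $Q_j$. Also $h_t$ is $m$ plus a centered Gaussian variable of variance $O(\Delta_t^2)$. Hence the coefficients of $\Pi$, as a polynomial in $m/\Delta_t$, are $O(k^{-(q+1)\beta})$. This proves (A.19).

Let $F_i=\rho(\hat u^{is})$. For $k\le i$, (A.19) shows that $\mathbb E[F_i|\mathcal F_{(i-k)s}]$ has $L^2$ norm $O(N^{4\kappa}\langle k\rangle^{-(q+1)\beta}(1+A)^{q+1})$. Write $F_i-\mathbb EF_i$ as a telescoping sum of these conditional expectations along $k=0,1,2,4,\dots$, stopped at $k=i$. The terms of lag $k$ are orthogonal when $|i-i'|>2\langle k\rangle$. So their sum over $i$ is at most $C\sqrt{N\langle k\rangle}$ times the preceding bound. Summing over $k$ and adding $\sum_i|\mathbb EF_i|$ gives (A.18).

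*Conclusion.* Since $4\kappa<\min(\beta,1/2-3\beta)$, there is $c>0$ such that (A.17) has $L^2$ norm at most
$$\big(CN^{-c}C_0+C_NC_0^{1/3}\big)\,\lambda^{1/2}N^{1-q\beta}\,\mathcal U\,(1+A)^{q+1}.\tag{A.21}$$
For the input $G+m\bar\phi$, we have $\mathbb E{:}Y_l^k{:}=m^k$. Hence the coefficients of $Q_{j+1}-Q_j$ are Taylor coefficients in $m$ of $T^{-1}$ times the mean of (A.17) with $n=T$. By Lemmas A.2 and A.1, replacing $Q_j$ by $Q_{j+1}$ multiplies (A.21) by a constant independent of $N$. This also gives $z_{j+1}/z_j=1+o(1)$, so that $\mathcal U_{j+1}=(1+o(1))N^{1-q\beta}\mathcal U$ for both observables. We choose $N$ and then $C_0$ large. ∎

**Lemma A.6.** Let $\Lambda_j'=\Lambda(T)-\Lambda(s)$. With constants of type $C_*$,
$$r_{j+1}-r_j=O(\lambda^2s^{-\alpha}),\qquad \frac{g_{j+1}}{g_j}=1-18g_j\Lambda'_j+O(\lambda^{5/4}),\qquad \frac{z_{j+1}}{z_j}=1-6g_j\Lambda'_j+O(\lambda^{5/4}).$$

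*Proof.* Take the input $G+m\bar\phi$ with $|m|\le\Delta_s$. Each $\hat u^{is}$ has the law of this input, so (A.17) gives
$$T\big(W_{j+1}(m)-W_j(m)\big)=\sum_i\mathbb E\big[\rho(u^{is})-\rho(\hat u^{is})\big]+\sum_{l<T}\mathbb E\big[Q_j(Y_l')-Q_j(Y_l)\big].$$
Here $\|e^i\|_s$ is $O(\lambda)$ in $L^2$ and $O(1)$ in $L^p$. By Lemma A.4, the first sum is $O(\lambda^{11/8}\mathcal U)$. In the second sum, the terms containing $r_j$, or containing $Y'-Y$ at least twice, are $O(\lambda^{3/2}\mathcal U)$ by Lemma A.1.

Let $b_j\in\{g_j,z_j\}$ be the leading coefficient of $Q_j$. On block $i$, we have $Y_l'-Y_l=-\sum_{l'<is}\psi_{l-l'}B_{l'}$. So the remaining term is
$$-q\,b_j\sum_i\ \sum_{is\le l<(i+1)s}\mathbb E\Big[{:}Y_l^{q-1}{:}\sum_{0\le l'<is}\psi_{l-l'}B_{l'}\Big].\tag{A.22}$$

We replace $B$ by $g_j{:}Y^3{:}$ in this expression. The $L^2$ norm of $S_{is,r}(B-g_j{:}Y^3{:})$ is $O(\lambda^{3/2}\Theta_s)$ by (A.21). It is also $O(\lambda\Theta_s(r/s)^{1/2})$, by Lemma A.3(c) and the stationarity of $Y$. It is therefore $O(\lambda^{11/8}\Theta_s(r/s)^{1/8})$.

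Put $k=l-is+1$. By summation by parts, the error in the inner sum has $L^2$ norm $O(\lambda^{11/8}\Theta_sk^{\alpha-1}(k/s)^{1/8})$. This error is known at time $is$, and the conditional mean of ${:}Y_l^{q-1}{:}$ at that time has norm $O(\Delta_k^{q-1})$. Since $\alpha+1/8>2\beta$, the total error in (A.22) is $O(\lambda^{11/8}\mathcal U)$.

By Wick's formula, with $c=c_{l-l'}$,
$$\mathbb E\big[{:}Y_l^2{:}\,{:}Y_{l'}^3{:}\big]=m^5+6cm^3+6c^2m,\qquad \mathbb E\big[Y_l\,{:}Y_{l'}^3{:}\big]=m^4+3cm^2 .$$
Over the pairs $l'<l$ lying in different blocks, the sum of $\psi_{l-l'}c_{l-l'}$ is exactly $T\Lambda_j'$. The sum of $\psi_{l-l'}c_{l-l'}^2$ is $O(s^{1+\alpha}\Delta_s^4)$.

We have thus identified $T(W_{j+1}-W_j)/\mathcal U$ with an explicit polynomial in $m/\Delta_s\in[-1,1]$, up to an error $O(\lambda^{11/8})$. By Lemma A.2, the derivative of order 33 of this error is $O(1)$. By the Landau–Kolmogorov inequality, its derivatives of order at most three are $O(\lambda^{(11/8)(30/33)})=O(\lambda^{5/4})$. Reading off the coefficients ends the proof. ∎

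### A.7 Proof of Proposition 4.1

**Choice of the gain.** At level zero, $y_0=Y_0$ and
$$B_0=(1-a)Y_0+agY_0^3+O(Y_0^4).$$
This gives (A.2) for large $C_0$, together with $g_0=g+O(\sigma)$ and $z_0=1$. Moreover, $r_0=1-a(1-3gc_0+O(\sigma^4))$ is affine in $a$. So $(P_0)$ holds on an interval $I_0$ of values $a=1+3gc_0+O(\sigma^3)$. At the two ends of $I_0$, $r_0$ takes the two extreme values allowed by $(P_0)$. Step 2 of Section A.4 gives $(L_1)$.

Suppose the induction hypotheses hold up to level $j$ on an interval $I_j$, at whose two ends $r_j$ equals $\lambda_j^{3/2}s_j^{-\alpha}$ and $-\lambda_j^{3/2}s_j^{-\alpha}$. Section A.4 gives $(L_n)$ and $(E_n)$ up to $s_{j+1}$, and Lemma A.5 gives (A.2) at level $j+1$. Since $g_j\Lambda_j'\asymp_N\lambda_j$, Lemma A.6 gives (4.1). Summing (4.1) shows that $g_{j+1}/\bar g(s_{j+1})=1+o(1)$.

The function $r_{j+1}$ is continuous in $a$. By Lemma A.6, its values at the two ends of $I_j$ lie on opposite sides of the range allowed by $(P_{j+1})$. This yields a compact interval $I_{j+1}\subset I_j$ with the same properties. We take $a_c\in\bigcap_jI_j$.

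**Uniqueness.** Start (1.1) at time $-t$ with all earlier values of $x$ equal to $a\sup f$, or all equal to $-a\sup f$. By monotonicity, these processes converge as $t\to\infty$ to stationary causal solutions $y^+$ and $y^-$. Every solution lies between them.

Apply $(L_n)$ and (A.5) to consecutive blocks of $y^\pm$. By stationarity,
$$\mathbb EX\le C(\theta+\nu)\,\mathbb EX+C\lambda(n)^{-1/2}.$$
As $X$ is bounded, $|\mathbb Ex_0^\pm|\le\Delta_n\mathbb EX\lesssim\Delta_n\lambda(n)^{-1/2}$, which tends to zero. Since $x^-\le x^+$, the two solutions coincide. The solution is centered by symmetry.

**The expansions.** Start (1.1) at time $-t$ with zero past values of $x$. Its input is then a noise part, whose norms have bounded moments. As $t\to\infty$, this process converges almost surely to the stationary solution, and its linear counterpart converges in $L^2$ to the stationary linear model. From now on, $Y$ denotes the latter. Lemma A.3 passes to the limit and gives, for all $r$,
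$$\|S_{0,r}(x)\|_{L^p}\lesssim_*r\Delta_r,\qquad \|S_{0,r}(x-Y)\|_{L^2}\lesssim_*\lambda(r)r\Delta_r,$$
$$\|S_{0,r}(B)\|_{L^p}\lesssim_*\Theta_r,\qquad \|S_{0,r}(B)\|_{L^2}\lesssim_*\lambda(r)\Theta_r.$$
Since $y=x+B$, the $L^{100}$ bound follows.

These bounds also show that the stationary state differs from $G$ by an input whose $\|\cdot\|_{s_i}$ norm is $O(\lambda_i)$ in $L^2$ and $O(1)$ in $L^p$. By (A.2) and (A.3), the stationary processes therefore satisfy
$$\Big\|\sum_{l<n}(O_l-Q_i(Y_l))\Big\|_{L^2}\lesssim_*\lambda_i^{1/2}\,\mathcal U_i\qquad(n\le s_i).$$
For $q=2$, this is (4.3). For $q=3$, we combine it with (4.1) and the bound on $r_i$. For $s_j/N<n\le s_j$ and all $r\ge1$, we get
$$\big\|S_{n,r}(B-g_j{:}Y^3{:})\big\|_{L^2}\lesssim_*\lambda_j^{3/2}\,\Theta_r\,(r/n+n/r)^\kappa .$$

We now apply the summation by parts of Lemma A.3(c). It passes to the limit $t\to\infty$, because the terms of lag larger than $R\ge2n$ contribute $O(n\Delta_R)$, uniformly in $t$. We obtain
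$$\Big\|\sum_{k<n}(x_k-Y_k)+g_j\sum_lJ_l\,{:}Y_l^3{:}\Big\|_{L^2}\lesssim_*\lambda_j^{3/2}n\Delta_n .$$
Adding $\sum_{k<n}B_k$, whose norm is $O(\lambda_jn^{1-\alpha}\Delta_n)$, gives (4.2). ∎
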